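\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\| #1\|}
\newcommand{\rt}{r^{tan}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Bilinear Test for Linear Single-Call Methods in\\ Constrained Convex-Concave Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all \emph{linear single-call methods} for constrained min-max optimization. These are projected gradient methods whose query point and direction are fixed combinations of past iterates and past gradients, with geometrically decaying weights. We assume that the operator is monotone and $L$-Lipschitz on the whole space, that the constraint or regularizer is convex, and that the step size is at most $h_0/L$, where $h_0$ depends only on the method. Our first result is that such a method converges on every solvable problem of this kind \emph{if and only if} it converges on $\min_x\max_y xy$. Its worst-case last-iterate rate in the tangent residual is then $\Theta(T^{-1/(2k)})$ for an integer $k$ computed from its coefficients, and scalar bilinear games attain this rate. Second, anchoring in stages accelerates every convergent method to the optimal rate $O(1/T)$. Finally, for every $\gamma>0$, one method in the class follows the projected gradient descent-ascent flow up to time $\tau\ge 2/L$ with error $O_\gamma(\tau r_0/N)$, using $N$ calls and $N$ projections, as soon as $N\ge C_\gamma(L\tau)^{1+\gamma}$. Here $r_0$ is the initial residual. This error is optimal among deterministic algorithms and requires no smoothness beyond Lipschitz continuity. The optimistic and reflected gradient methods need a number of steps quadratic in $L\tau$ to follow the flow.
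\end{abstract}

\section{Introduction}
Constrained min-max problems arise in adversarial training, robust optimization, and learning in games. Their cost is usually dominated by gradient evaluations and projections. This makes methods that use one of each per iteration attractive. The best known are the Optimistic Gradient (OG) method, also called forward-reflected-backward splitting \citep{MT20}, and the Reflected Gradient (RG) method \citep{Mal15}.

A new method is usually tried first on the game $\min_x\max_y xy$, where its behavior is a short calculation. Proving a last-iterate rate for nonlinear constrained problems is much harder. \citet{HIMM19} asked for such rates, and the answers have come one algorithm at a time: for the extragradient (EG) and past extragradient (PEG) methods \citep{GLG22,GTG22,COZ22}, and then for RG \citep{CZ23}. Each proof rests on an identity tailored to its algorithm and found or checked by computer. These proofs do not say what happens when the coefficients change, or when momentum, delays, or longer extrapolation are added. We therefore ask:
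\begin{equation}\label{question}\tag{*}
\parbox{0.8\textwidth}{\centering\emph{Does the behavior of a single-call method on $xy$ determine its behavior\\ on all constrained convex-concave problems?}}
\end{equation}

We show that it does, for all linear single-call methods with small enough constant step size. The estimate behind this answer also shows that the continuous-time projected dynamics can be simulated at a cost almost linear in the time horizon. Table~\ref{tab} compares our rates with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\hline
 & Algorithm & Calls & Projections & Last-iterate rate\\ \hline
Normal & EG \citep{COZ22} & 2 & 2 & $\Theta(T^{-1/2})$\\
 & PEG \citep{COZ22,GTG22} & 1 & 2 & $\Theta(T^{-1/2})$\\
 & RG \citep{CZ23} & 1 & 1 & $\Theta(T^{-1/2})$\\
 & every \eqref{LSC} convergent on $xy$ [\textbf{this paper}] & 1 & 1 & $\Theta(T^{-1/(2k)})$\\ \hline
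Accelerated & ARG \citep{CZ23} & 1 & 1 & $O(1/T)$\\
 & every such method, anchored [\textbf{this paper}] & 1 & 1 & $O(1/T)$\\ \hline
\end{tabular}
\caption{Residual rates for constrained monotone problems. Calls and projections are counted per iteration. Our results require $\eta L\le h_0$ for a method-dependent constant $h_0$.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\paragraph{Inclusion Problem.} Let $F:\R^n\to\R^n$ be monotone and $L$-Lipschitz, and let $A=\partial g$ for a proper closed convex function $g$. We consider the problem
\begin{equation}\label{IP}\tag{IP}
\text{find } z^* \text{ such that } 0\in F(z^*)+A(z^*).
\end{equation}

\begin{example}[Min-Max Optimization]
Let $\Phi$ be smooth and convex-concave, and let $g_1,g_2$ be convex regularizers or indicators of closed convex sets. The problem $\min_x\max_y \Phi(x,y)+g_1(x)-g_2(y)$ is \eqref{IP} with $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $g(x,y)=g_1(x)+g_2(y)$.
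\end{example}

\paragraph{Linear Single-Call Methods.} A method $\M$ consists of two real sequences $(b_i)_{i\ge0}$ and $(d_i)_{i\ge0}$. Each decays geometrically and sums to $1$. With step size $\eta>0$, resolvent $J_{\eta A}=(I+\eta A)^{-1}$, and the convention $z_t=z_0$ for $t\le0$, the update is
\begin{equation}\label{LSC}\tag{LSC}
\hat z_t=\sum_{i\ge0}d_iz_{t-i},\qquad z_{t+1}=J_{\eta A}\Big[z_t-\eta\sum_{i\ge0}b_iF(\hat z_{t-i})\Big].
\end{equation}
Each iteration makes one new call to $F$ and one call to the resolvent. All three results below assume $\eta L\le h_0$, where $h_0>0$ depends only on $\M$.

\begin{quote}
\textbf{Contribution 1:} A method \eqref{LSC} converges on every solvable instance of \eqref{IP} if and only if it converges on $xy$. In that case its worst-case last-iterate rate is $\Theta(T^{-1/(2k)})$ for an explicit integer $k$, and the games $\lambda xy$ are worst-case instances up to a constant factor (Theorem~\ref{thm:main}).

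\textbf{Contribution 2:} Every convergent method reaches the optimal $O(1/T)$ last-iterate rate when it is run in stages with a decreasing anchor (Theorem~\ref{thm:acc}).

\textbf{Contribution 3:} For $p\equiv3\pmod4$, the projected Adams--Bashforth method of order $p$ stays within $O_p(\eta r_0)$ of the flow $\dot\zeta\in-F(\zeta)-A(\zeta)$ for $(\eta L)^{1-p}$ steps, where $r_0$ is the initial residual (Theorem~\ref{thm:flow}). On a horizon $\tau\ge2/L$, the best deterministic error with $N$ calls is therefore $\Theta_\gamma(\tau r_0/N)$ for all $N\ge C_\gamma(L\tau)^{1+\gamma}$, for any fixed $\gamma>0$.
\end{quote}

We do not optimize $h_0$ or the other constants. In particular, for RG we recover the rate of \citet{CZ23} but not their explicit range of step sizes. We also do not treat their non-monotone settings.

\subsection{Related Works}
\paragraph{Last-Iterate Convergence.} The closest work is \citet{CZ23}. They prove the $O(1/\sqrt T)$ rate of RG and introduce its accelerated version ARG. Like them, we combine a potential that controls the residual with a best-iterate bound. \citet{GPD20} prove an $\Omega(1/\sqrt T)$ lower bound for stationary linear methods using bilinear games. Spectral analyses of families of methods on linear problems include \citet{Gid19}, \citet{Azi20}, and \citet{SA25}. \citet{She26} studies sharp step sizes for one-call reflection methods. Anchoring goes back to \citet{Hal67}, and the rate $O(1/T)$ is optimal by \citet{Dia20} and \citet{YR21}.

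\paragraph{Nonlinear Stability.} Testing a recursion against a filtered copy of its solution is the multiplier technique of \citet{ZF68} and \citet{NO81}. \citet{LRP16} brought it to optimization. \citet{ZBLG21} and \citet{AP22} apply control-theoretic tools to games, with nonlinear results in the strongly monotone case. \citet{Dah78} showed that linear and nonlinear stability coincide for A-stable one-leg methods, which are implicit and have order at most two. Theorem~\ref{thm:main} can be viewed as a small-step counterpart for explicit methods of any order, with constraints. Lemma~\ref{lem:affine} is known from the theory of enlargements of monotone operators \citep{BSS99,MS10}. We use it to control high-order differences along a trajectory.

\paragraph{Simulating Monotone Flows.} First-order error bounds for Euler-type schemes are classical for subdifferential flows and their Lipschitz perturbations \citep{NSV00,BS02}. On a fixed horizon, first order is the best a deterministic method can achieve for Lipschitz vector fields \citep{Kac87}. Our concern is the dependence on the horizon. The usual analysis of high-order methods needs a smooth vector field, whereas a projected field is discontinuous. We know of no earlier bound that is almost linear in the horizon for this class. Which Adams methods are stable on the imaginary axis was determined by \citet{GFR15}.

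\section{Preliminaries}
\paragraph{Basic Notations.} We use the Euclidean inner product and norm. An operator $F$ is monotone if $\ip{F(z)-F(z'),z-z'}\ge0$ for all $z,z'$. The resolvent $J_{\eta A}$ is non-expansive, and $z=J_{\eta A}[z']$ exactly when $z'-z\in\eta A(z)$. If $g$ is the indicator of a closed convex set, the resolvent is the projection onto that set.

\subsection{Problem Formulation and Convergence Measure}
\begin{assumption}\label{ass}
$F$ is monotone and $L$-Lipschitz on $\R^n$, $A=\partial g$ with $g$ proper, closed, and convex, and $A(z_0)\ne\emptyset$.
\end{assumption}
We measure progress by the tangent residual $\rt(z)=\min_{c\in A(z)}\nm{F(z)+c}$, and write $r_0=\rt(z_0)$. This residual bounds the natural residual and the restricted gap \citep{CZ23}.

\subsection{The Bilinear Test}
Write $b(q)=\sum_ib_iq^i$ and $d(q)=\sum_id_iq^i$. For $\omega$ near $0$, define
\[
\psi(\omega)=\frac{1-q}{q\,b(q)\,d(q)},\qquad q=e^{-\mathrm i\omega}.
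\]
\begin{fact}\label{fact}
There are $a\ne0$ and an integer $k\ge1$ such that $\re\psi(\omega)=a\omega^{2k}+O(\omega^{2k+2})$ for real $\omega$.
\end{fact}
\begin{proof}
The function $\re\psi$ is even, real analytic, and zero at $0$. Suppose it vanishes identically. Then $(qbd-\frac{1+q}2)/(1-q)$ is analytic on the closed unit disc and has zero real part on the circle. Its value at $0$ is $-\frac12$, which contradicts the mean value property.
\end{proof}

\begin{definition}
We call $k$ the \emph{index} of $\M$. The method \emph{passes the bilinear test} if $a>0$.
\end{definition}

\begin{example}
The coefficient of $\omega^2$ in $\re\psi$ is $-\frac12-\sum_ii(b_i+d_i)$. Gradient descent-ascent ($b=d=1$) fails the test. Every method with $\sum_ii(b_i+d_i)<-\frac12$ passes with $k=1$. This includes OG ($b=2-q$, $d=1$), RG ($b=1$, $d=2-q$), and optimism with gradients delayed by $m$ steps ($b=(m+2)q^m-(m+1)q^{m+1}$, $d=1$). Among the borderline methods with $d=1$, the choice $b=(3-q)/2$ fails, while $b=(23-16q+5q^2)/12$ passes with $k=2$.
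\end{example}

\section{Last-Iterate Convergence Rate of Linear Single-Call Methods}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\M$ be a method \eqref{LSC} of index $k$. There are $h_0,C>0$, depending only on $\M$, such that the following hold whenever $0<\eta L\le h_0$.
\begin{enumerate}
\item If $\M$ fails the bilinear test, its iterates on $\min_x\max_yLxy$ diverge from every $z_0\ne0$.
\item If $\M$ passes, Assumption~\ref{ass} holds, and \eqref{IP} has a solution $z^*$, then $z_t$ converges to a solution, and for every $T\ge1$,
\[
\rt(z_T)\le\frac{CH}{\eta\,T^{1/(2k)}},\qquad\text{where }H=\nm{z_0-z^*}+\eta r_0.
\]
\item If $\M$ passes and $T\ge(\eta L)^{-2k}$, there is $\lambda\in(0,L]$ such that $\rt(z_T)\ge H/(C\eta T^{1/(2k)})$ on $\min_x\max_y\lambda xy$.
\end{enumerate}
\end{theorem}

The requirement that $A$ be a subdifferential cannot be dropped (Remark~\ref{rem:skew}). The link between nonlinear and linear problems is the next lemma. It says that $F$ is almost affine on any set of points where its monotonicity inequalities are almost tight.

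\begin{lemma}\label{lem:affine}
Let $F$ be monotone and $L$-Lipschitz on $\R^n$. For points $x_i$ and a probability vector $\pi$, put $\bar x=\sum_i\pi_ix_i$, $\bar f=\sum_i\pi_iF(x_i)$, and $\varepsilon=\frac12\sum_{i,j}\pi_i\pi_j\ip{F(x_i)-F(x_j),x_i-x_j}$. Then
\[
\ip{\bar f-F(x),\bar x-x}\ge-\varepsilon\ \text{ for all }x,\qquad \nm{F(\bar x)-\bar f}^2\le4L\varepsilon.
\]
\end{lemma}
\begin{proof}
Expanding gives $0\le\sum_i\pi_i\ip{F(x_i)-F(x),x_i-x}=\ip{\bar f-F(x),\bar x-x}+\varepsilon$. For $x=\bar x-(F(\bar x)-\bar f)/(2L)$, Lipschitz continuity bounds the last inner product by $-\nm{F(\bar x)-\bar f}^2/(4L)$.
\end{proof}

The full proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

\paragraph{Proof Sketch.} We call the slack in the monotonicity and convexity inequalities between iterates the \emph{dissipation}. (1) We build a multiplier from the bilinear test and use it to bound the change of a potential, a local average of the squared step lengths. The dissipation enters with a favorable sign. By Lemma~\ref{lem:affine}, the nonlinearity of $F$ costs only an $O(\eta L)$ fraction of it. So the potential never grows by more than a constant factor, up to an exponentially small term, and the total dissipation is finite. (2) With finite dissipation, a second energy estimate shows that the iterates are bounded and their $k$-th differences are square summable. (3) Interpolation gives an iterate with small potential, and step (1) carries this bound to the last iterate.

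\section{Accelerating Every Convergent Method}\label{sec:acc}
The \emph{anchored} version of $\M$ runs in stages $i=0,1,\dots$. Let $\lambda_i=2^{-i}L$. Stage $i$ restarts $\M$ at the current iterate and applies it to the operator $F(z)+\lambda_i(z-z_0)$ for $\lceil C_0/(\eta\lambda_i)\rceil$ iterations. The anchor $z_0$ is the original starting point. Each iteration still uses one call and one resolvent.

\begin{theorem}\label{thm:acc}
Let $\M$ pass the bilinear test. There are $h_0,C_0,C>0$, depending only on $\M$, with the following property. If Assumption~\ref{ass} holds, $z^*$ solves \eqref{IP}, and $0<\eta L\le h_0$, then after any total number $T\ge1$ of iterations the anchored method satisfies
\[
\rt(z_T)\le\frac{C(\nm{z_0-z^*}+r_0/L)}{\eta T}.
\]
\end{theorem}

\paragraph{Proof Sketch.} For a strongly monotone operator, the dissipation dominates the potential. Each stage therefore reduces its own residual by a constant factor, whatever the index $k$. A standard continuation argument finishes the proof (Appendix~\ref{app:acc}).

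\section{Optimal Long-Time Simulation of the Projected Flow}\label{sec:flow}
Under Assumption~\ref{ass}, $F+A$ is maximally monotone. Hence there is a unique Lipschitz curve with $\zeta(0)=z_0$ and $\dot\zeta\in-F(\zeta)-A(\zeta)$ almost everywhere, and it satisfies $\nm{\dot\zeta}\le r_0$ \citep[Th\'eor\`eme 3.1]{Bre73}. For a constrained min-max problem this is the projected gradient descent-ascent flow.

The projected Adams--Bashforth method $\mathrm{AB}_p$ is \eqref{LSC} with $d=1$ and the unique $b_0,\dots,b_{p-1}$ such that
\begin{equation}\label{eq:AB}
\sum_{i=0}^{p-1}b_iQ(i+1)=\int_0^1Q(s)\,ds\quad\text{for all polynomials $Q$ of degree less than $p$.}
\end{equation}

\begin{theorem}\label{thm:flow}
Let $p\equiv3\pmod4$. Then $\mathrm{AB}_p$ passes the bilinear test with index $(p+1)/2$. There are $h_0,C>0$, depending only on $p$, such that under Assumption~\ref{ass} and for $0<\eta L\le h_0$,
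\[
\nm{z_t-\zeta(\eta t)}\le C\eta r_0\qquad\text{for all integers }0\le t\le(\eta L)^{1-p}.
\]
In particular, if $L\tau\ge1$ and $N\ge C(L\tau)^{1+1/(p-2)}$, then $N$ steps of size $\tau/N$ approximate $\zeta$ on $[0,\tau]$ with error at most $C\tau r_0/N$.
\end{theorem}

For comparison, on the game $Lxy$ the flow preserves $\nm{z_0}=r_0/L$. Small-step gradient descent-ascent, OG, and RG change this norm by a factor $\exp(\pm\Theta((L\tau)^2/N))$, as \eqref{eq:bilinear} shows. They need $N=\Omega((L\tau)^2)$ steps to keep the error below $r_0/(2L)$. Theorem~\ref{thm:flow} reaches that error on every instance with $O_p((L\tau)^{1+1/(p-2)})$ steps. The standard adversary argument for quadrature shows that its error bound is optimal.

\begin{proposition}\label{prop:lower}
Let $L\tau\ge2$ and $r_0>0$. For every deterministic algorithm that makes at most $N$ calls to $F$, there is an instance of Assumption~\ref{ass} with $n=1$, $A=0$, and initial residual $r_0$ on which its estimate of $\zeta(\tau)$ has error at least $\tau r_0/(240(N+1))$.
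\end{proposition}

Both proofs are in Appendix~\ref{app:flow}.

\paragraph{Proof Sketch.} The iterates and the flow both have finite total dissipation. By Lemma~\ref{lem:affine}, their high-order differences are then as small as for a linear operator, up to a remainder whose total energy does not depend on the horizon. The truncation error of $\mathrm{AB}_p$ is a $p$-th difference. Summation by parts moves about half of these differences onto the global error, so the two remainders are multiplied together and their product is integrable.

\section{Conclusion}
For linear single-call methods with small steps, the game $xy$ decides both convergence and the last-iterate rate on constrained monotone problems. The same analysis gives acceleration for every convergent method and an optimal long-time simulation of the projected flow. It remains open how far the admissible step size can fall below the linear stability threshold, and whether a similar test exists for negatively comonotone problems.

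\appendix
\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}
Replacing $(F,g)$ by $(\eta F,\eta g)$, we may take the step size to be $1$. The Lipschitz constant becomes $h=\eta L$ and the initial residual becomes $\rho=\eta r_0$. The letter $C$ denotes positive constants that depend only on $\M$. Until Section~\ref{app:bilinear}, we assume that $\M$ passes the bilinear test.

\subsection{Filters and the Recursion}
A \emph{filter} is a series $K(q)=\sum_{j\in\mathbb Z}K_jq^j$ with real coefficients that is analytic near the unit circle. It acts on sequences indexed by $\mathbb Z$ through $(Kx)_t=\sum_jK_jx_{t-j}$. We write $\bar K(q)=K(1/q)$ and $\re K=(K+\bar K)/2$. On the circle these are the conjugate and the real part. If $K(1)=0$, then $K/(1-q)$ is a filter. If $K>0$ on the circle, then $K^{1/2}$ and $K^{-1/2}$ are filters. Put
\[
\Delta=1-q,\qquad \ell=\bar\Delta\Delta,\qquad \sigma=q\,b(q).
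\]

Let $v=\Delta z$ and $f_t=F(\hat z_t)$, where $\hat z=dz$. For $t\ge1$, the update gives $c_t:=-v_t-(\sigma f)_t\in A(z_t)$. For $t\le0$, let $c_t=c_0$ be the element of $A(z_0)$ for which $\xi=F(z_0)+c_0$ has norm $\rho$. Then, on all of $\mathbb Z$,
\begin{align}
v+\sigma f+c&=\xi\,\mathbf 1_{t\le0},\label{eq:rec}\\
\Delta v+\sigma\Delta f+\Delta c&=-\xi\,\mathbf 1_{t=1}.\label{eq:drec}
\end{align}
Non-expansiveness of the resolvent gives $\nm{v_1}\le\rho$ and $\nm{v_{t+1}}\le(1+Ch)\max_{i\le t}\nm{v_i}$ for $t\ge1$. Hence
\begin{equation}\label{eq:crude}
\nm{v_t}\le e^{Cht}\rho\quad(t\ge1),\qquad v_t=0\quad(t\le0).
\end{equation}

\subsection{The Multipliers}
\begin{lemma}\label{lem:mult}
There are $\alpha\in(0,1)$ and a filter $U$, with $U(1)=1$ and $|U_j|\le C\alpha^{|j|}$, such that the following hold. Let $V$ be the filter with $V_j=\alpha^{|j|}$, which is positive on the circle.
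\begin{enumerate}
\item[(a)] $\bar\sigma U=d+\ell^kS$ for a filter $S$.
\item[(b)] $\re(\bar U\Delta)=\ell^k\Gamma$ for a filter $\Gamma$ that is positive on the circle.
\item[(c)] Both $K=V$ and $K=UV$ satisfy $|K_j|\le C\alpha^{|j|}$ for all $j$, and
\[
K''_j:=K_{j+1}-2K_j+K_{j-1}\ge C^{-1}\alpha^{|j|}\quad\text{for }j\ne0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be the Taylor polynomial of degree $2k-1$ of $d/\bar\sigma$ at $q=1$. For a small $\nu>0$, set
\[
\chi=1-\Big(\frac{\ell}{\ell+6\nu^2}\Big)^k,\qquad Y=(u-1)\chi,\qquad U=1+Y,\qquad\alpha=e^{-\nu}.
\]
In this proof the constants do not depend on $\nu$, which is fixed at the end. The filter $U-u=(1-u)(1-\chi)$ vanishes to order at least $2k$ at $q=1$. This gives (a) and $U(1)=1$.

For (b), let $q=e^{-\mathrm i\omega}$ with $\omega\in[-\pi,\pi]$. Near $\omega=0$ we have $\bar u=|d|^2/(\sigma d)+O(\omega^{2k})$, so
\[
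\re(\bar u\Delta)=|d|^2\re\psi+O(|\omega|^{2k+1})=a\omega^{2k}+O(|\omega|^{2k+1}).
\]
This is positive for $0<|\omega|\le\omega_1$, with $\omega_1$ independent of $\nu$. Moreover $0\le\chi\le1$ and
\[
\re(\bar U\Delta)=(1-\chi)\,\ell/2+\chi\re(\bar u\Delta).
\]
As $\nu\to0$, $\chi$ tends to $0$ uniformly on $|\omega|\ge\omega_1$. For small $\nu$ the right side is thus positive for all $\omega\ne0$. It vanishes to order exactly $2k$ at $0$, which proves (b).

For (c), let $\omega=x+\mathrm iy$ with $|x|\le\pi$ and $|y|\le2\nu$. For small $\nu$,
\[
\re(\ell+6\nu^2)=2-2\cos x\cosh y+6\nu^2\ge2-2\cos x+\nu^2,
\]
where $\re$ is the ordinary real part. So $Y$ is analytic in this strip, with $|\chi|\le C\nu^2/(\nu^2+x^2)$ and $|u-1|\le C(|x|+\nu)$. Shifting the contour in the formula for the Fourier coefficients gives
\[
|Y_j|\le C\nu^2\log(1/\nu)\,e^{-2\nu|j|},\qquad |(YV)_j|\le V_j\sum_i|Y_i|e^{\nu|i|}\le C\nu\log(1/\nu)\,V_j.
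\]
Direct calculation gives $V''_j=\Lambda V_j-2\sinh\nu\cdot\mathbf 1_{j=0}$, where $\Lambda=2\cosh\nu-2\ge\nu^2$. Therefore, for $j\ne0$,
\[
(UV)''_j=\Lambda V_j+\Lambda(YV)_j-2\sinh\nu\cdot Y_j\ge\Lambda V_j\big(1-C\nu\log(1/\nu)\big).
\]
Fixing $\nu$ small enough completes the proof.
\end{proof}

\subsection{Dissipation}
Define the nonnegative quantities
\begin{gather*}
D(i,t)=\ip{f_i-f_t,\hat z_i-\hat z_t},\qquad B(i,t)=g(z_i)-g(z_t)-\ip{c_t,z_i-z_t},\\
\D_t=\sum_{i\in\mathbb Z}\alpha^{|t-i|}\big(D(i,t)+B(i,t)\big).
\end{gather*}

\begin{lemma}\label{lem:local}
For each fixed $j\ge1$ and all $t$, with constants that may depend on $j$,
\[
\nm{\Delta^jf_t}^2\le2h^2\nm{\Delta^j\hat z_t}^2+Ch\sum_{i=0}^j\D_{t-i},\qquad
|\ip{\Delta^jc_t,\Delta^{j+1}z_t}|\le C\sum_{i=0}^j\D_{t-i}.
\]
\end{lemma}
\begin{proof}
The coefficient vector of $\Delta^j$ is $2^{j-1}(\pi-\pi')$ for two probability vectors on $\{0,\dots,j\}$. By Lemma~\ref{lem:affine}, each of the two averages of $f$ differs from $F$ at the corresponding average of $\hat z$ by at most $C(h\sum_{i\le j}\D_{t-i})^{1/2}$. Lipschitz continuity between the two average points gives the first bound.

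For the second, apply $\Delta^{j+1}$ to the first argument of $B$ and $\Delta^j$ to the second. Terms that depend on only one argument vanish. What remains at $(t,t)$ is $-\ip{\Delta^jc_t,\Delta^{j+1}z_t}$. This inner product is therefore a fixed combination of the values $B(t-i',t-i)$ with $0\le i'\le j+1$ and $0\le i\le j$.
\end{proof}

\subsection{Weighted Energy Estimates}
Let $\epsilon\in(0,1)$ be small. For integers $0\le s<T$, define the weights
\[
\mu^j_t=e^{-\epsilon|t-j|},\qquad \mu=\mu^s+\mu^T,\qquad w=\sum_{j=s+1}^T\mu^j,\qquad\text{so that }w_t-w_{t+1}=\mu^T_t-\mu^s_t.
\]
Write $\ip{x,x'}_w=\sum_{t\in\mathbb Z}w_t\ip{x_t,x'_t}$. The norms with weights $w$, $\mu$, and $\mu^j$ are $\nm{\cdot}_w$, $\nm{\cdot}_\mu$, and $\nm{\cdot}_j$. We choose $h_0$ after $\epsilon$ and much smaller than it, so that all sums below converge absolutely by \eqref{eq:crude}. \emph{Until $\epsilon$ is fixed in Proposition~\ref{prop:key}, the constants $C$ do not depend on it.}

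Each weight changes by a factor at most $e^\epsilon$ per time step, and $|w_t-w_{t-j}|\le|j|e^{\epsilon|j|}\mu_t$. Hence, for each of the finitely many fixed filters $K$ used below and all small $\epsilon$, $K$ is bounded by $C$ in each of these norms, and
\begin{equation}\label{eq:adj}
|\ip{Kx,x'}_w-\ip{x,\bar Kx'}_w|=\Big|\sum_{t,j}K_j(w_t-w_{t-j})\ip{x_{t-j},x'_t}\Big|\le C\nm{x}_\mu\nm{x'}_\mu.
\end{equation}
Since $U(1)=1$, small $\epsilon$ also ensures
\begin{equation}\label{eq:Uw}
\sum_jU_jw_{t+j}\ge(1-C\epsilon)w_t\ge0.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $W=1$ or $W=V$. Let $x,\varphi$ be sequences with $\nm{x}_\mu<\infty$ and $\nm{\varphi_t}\le h\nm{(dx)_t}$. Then
\begin{align*}
\ip{\Delta x+\sigma\varphi,UWx}_w\ge{}&\tfrac{W(1)}2\big(\nm{x}_T^2-\nm{x}_s^2\big)+C^{-1}\nm{\Delta^kx}_w^2
+\tfrac12\big(\ip{\varphi,Wdx}_w+\ip{W\varphi,dx}_w\big)\\
&-C\nm{\Delta^k\varphi}_w^2-C\nm{\Delta x}_\mu^2-Ch\nm{x}_\mu^2.
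\end{align*}
\end{lemma}
\begin{proof}
Write $UW=W(1)+\Delta K$. The identity $2\ip{\Delta x_t,x_t}=\nm{x_t}^2-\nm{x_{t-1}}^2+\nm{\Delta x_t}^2$ gives
\[
\ip{\Delta x,UWx}_w=\tfrac{W(1)}2\big(\nm{x}_T^2-\nm{x}_s^2\big)+\ip{\Delta x,(\tfrac{W(1)}2+K)\Delta x}_w.
\]
On the circle $\re(1/\Delta)=\frac12$. By Lemma~\ref{lem:mult}(b), $\re(\frac{W(1)}2+K)=\re(UW/\Delta)=\ell^{k-1}W\Gamma$. Using \eqref{eq:adj} twice, the last inner product equals $\nm{(W\Gamma)^{1/2}\Delta^kx}_w^2$ up to $C\nm{\Delta x}_\mu^2$. This square is at least $C^{-1}\nm{\Delta^kx}_w^2$, because $(W\Gamma)^{-1/2}$ is a filter.

Next, $\nm{\varphi}_\mu\le Ch\nm{x}_\mu$. By Lemma~\ref{lem:mult}(a), \eqref{eq:adj}, and $\bar W=W$, the term $\ip{\sigma\varphi,UWx}_w$ equals
\[
\tfrac12\big(\ip{\varphi,Wdx}_w+\ip{W\varphi,dx}_w\big)+\ip{\Delta^k\varphi,WS\Delta^kx}_w
\]
up to $Ch\nm{x}_\mu^2$. Young's inequality applied to the last term finishes the proof.
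\end{proof}

\begin{lemma}\label{lem:diss}
For small $\epsilon$,
\[
\tfrac12\big(\ip{\Delta f,V\Delta\hat z}_w+\ip{V\Delta f,\Delta\hat z}_w\big)+\ip{\Delta c,UVv}_w\ge C^{-1}\sum_tw_t\D_t.
\]
\end{lemma}
\begin{proof}
Put $\Box G(i,t)=G(i-1,t)+G(i,t-1)-G(i,t)-G(i-1,t-1)$. Then
\[
\Box D(i,t)=\ip{\Delta f_t,\Delta\hat z_i}+\ip{\Delta f_i,\Delta\hat z_t},\qquad\Box B(i,t)=\ip{\Delta c_t,v_i}.
\]
The left side of the lemma is therefore the sum of $\sum_{i,t}w_tK_{t-i}\Box G(i,t)$ over the two pairs $(K,G)=(V,D/2)$ and $(UV,B)$. Reindexing turns each such sum into
\[
\sum_{t,j}G(t-j,t)\big[w_tK''_j+(w_{t+1}-w_t)(K_{j+1}-K_j)\big].
\]
Here $G\ge0$ and $G(t,t)=0$. For $j\ne0$, Lemma~\ref{lem:mult}(c) bounds the bracket below by $(C^{-1}-C\epsilon)w_t\alpha^{|j|}$.
\end{proof}

\subsection{Potential Function}
Define the potential $P_j=\nm{v}_j^2$ and the local dissipation $\E_j=\sum_t\mu_t^j\D_t$.

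\begin{proposition}\label{prop:key}
There are $\epsilon,h_0>0$, depending only on $\M$, such that under Assumption~\ref{ass}, for $h\le h_0$ and $0\le s<T$,
\begin{equation}\label{eq:key}
P_T+\sum_{j=s+1}^T\E_j\le C\big(P_s+e^{-\epsilon s}\rho^2\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:total}
\sup_{j\ge0}P_j+\sum_{t\in\mathbb Z}\D_t\le C\rho^2,\qquad \rt(z_T)\le C\sqrt{P_T}.
\end{equation}
\end{proposition}
\begin{proof}
Take the inner product of \eqref{eq:drec} with $\Delta v_t$. Young's inequality and Lemma~\ref{lem:local} give, for every $j\ge0$,
\begin{equation}\label{eq:accel}
\nm{\Delta v}_j^2\le Ch^2P_j+C\E_j+Ce^{-\epsilon j}\rho^2.
\end{equation}

Now pair \eqref{eq:drec} with $UVv$ in $\ip{\cdot,\cdot}_w$. The right side is at most $Cw_1\rho^2$ by \eqref{eq:crude}. On the left, apply Lemma~\ref{lem:energy} with $(x,\varphi,W)=(v,\Delta f,V)$, followed by Lemma~\ref{lem:diss}. Put $\Sigma=\sum_tw_t\D_t=\sum_{j=s+1}^T\E_j$. By Lemma~\ref{lem:local},
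\[
\nm{\Delta^{k+1}f}_w^2\le Ch^2\nm{\Delta^kv}_w^2+Ch\Sigma.
\]
For small $h$, the terms $C^{-1}\nm{\Delta^kv}_w^2$ and $C^{-1}\Sigma$ absorb this error. Bound $\nm{\Delta v}_\mu^2$ by \eqref{eq:accel}, and absorb the terms $ChP_T$ into $\frac{V(1)}2P_T$. We obtain
\[
P_T+\Sigma\le C\big(P_s+\E_s+\E_T+(w_1+e^{-\epsilon s})\rho^2\big),
\]
with $C$ independent of $\epsilon$.

Let $m=\lceil1/\epsilon\rceil$. Both $P_j$ and $\E_j$ change by a factor at most $e^\epsilon$ when $j$ changes by one. If $T-s\ge m$, it follows that $\E_s+\E_T\le2e^2\epsilon\Sigma$. We now fix $\epsilon$ small enough to absorb these two terms. From here on, constants may depend on $\epsilon$. Then $w_1\le Ce^{-\epsilon s}$, and \eqref{eq:key} follows. If $T-s<m$, apply \eqref{eq:key} with $s+m$ in place of $T$ and use $P_T\le e^2P_{s+m}$.

By \eqref{eq:crude}, $P_0\le C\rho^2$. Also $\D_t\le\E_t$ for $t\ge1$, and $\D_t=\alpha^{|t|}\D_0\le e\,\alpha^{|t|}\E_1$ for $t\le0$. So \eqref{eq:key} with $s=0$ gives the first part of \eqref{eq:total}. Finally, \eqref{eq:rec} and $\nm{v_{T-i}}\le e^{\epsilon i/2}\sqrt{P_T}$ give
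\[
\nm{F(z_T)+c_T}\le\nm{v_T}+h\sum_{i,j}|\sigma_i||d_j|\,\nm{z_T-z_{T-i-j}}\le C\sqrt{P_T}.\qedhere
\]
\end{proof}

\subsection{Proof of Part 2 of Theorem~\ref{thm:main}}
\paragraph{Bounded Iterates.} Let $x=z-z^*$, $\varphi=f-F(z^*)$, and $c^*=-F(z^*)\in A(z^*)$. Then \eqref{eq:rec} reads
\[
\Delta x+\sigma\varphi+(c-c^*)=\xi\,\mathbf 1_{t\le0}.
\]
Pair this with $Ux$ in $\ip{\cdot,\cdot}_w$. By \eqref{eq:crude}, the right side is at most $Ce^{-\epsilon s}H^2$.

Extend $B$ to an index $*$ that stands for the pair $(z^*,c^*)$. Then
\[
\ip{c_t-c^*,z_i-z^*}=B(i,*)+B(*,t)-B(i,t).
\]
Multiply by $w_tU_{t-i}$ and sum over $i$ and $t$. The first term contributes a nonnegative amount by \eqref{eq:Uw}, and so does the second, since $U(1)=1$. As $|U_j|\le C\alpha^{|j|}$, we get $\ip{c-c^*,Ux}_w\ge-C\Sigma$.

Apply Lemma~\ref{lem:energy} with $W=1$ to the remaining terms. Monotonicity gives $\ip{\varphi,dx}_w\ge0$. Lemma~\ref{lem:local} gives $\nm{\Delta^k\varphi}_w^2\le Ch^2\nm{\Delta^kx}_w^2+Ch\Sigma$. Both $\Sigma$ and $\nm{\Delta x}_\mu^2=P_s+P_T$ are bounded by \eqref{eq:key}, and $P_s\le C\nm{x}_s^2$. For small $h$ we conclude that
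\begin{equation}\label{eq:fejer}
\nm{x}_T^2+\nm{\Delta^kz}_w^2\le C\big(\nm{x}_s^2+e^{-\epsilon s}H^2\big).
\end{equation}
By \eqref{eq:crude}, $\nm{x}_0\le CH$. Taking $s=0$ yields $\sup_t\nm{x_t}\le CH$ and $\sum_t\nm{\Delta^kz_t}^2\le CH^2$.

\paragraph{Best-Iterate Convergence.} Let $m=\lceil T^{1/(2k)}\rceil$ and $Q=(1+q+\dots+q^{m-1})/m$. Write $1-Q=\Delta Q_1$ and $1=(1-Q)^{k-1}+QQ_2$. The coefficients of the polynomials $Q_1$ and $Q_2$ have absolute sums at most $m$ and $2^k$. Since $Q\Delta=(1-q^m)/m$,
\[
v=Q_1^{k-1}\Delta^kz+\tfrac1mQ_2(1-q^m)x.
\]
The squared norms of the first sequence sum to at most $Cm^{2k-2}H^2$. Every term of the second has norm at most $CH/m$. Therefore
\[
\sum_{s=0}^{T-1}P_s\le C\big(m^{2k-2}+T/m^2\big)H^2\le CT^{1-1/k}H^2.
\]

\paragraph{Last-Iterate Convergence.} Averaging \eqref{eq:key} over $\lfloor T/2\rfloor\le s<T$ gives $P_T\le CH^2T^{-1/k}$. By \eqref{eq:total}, $\rt(z_T)\le CHT^{-1/(2k)}$. Undoing the rescaling divides the residual by $\eta$, which gives the claimed rate.

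The iterates are bounded, their residuals tend to zero, and $F+A$ has a closed graph. So a subsequence $z_{s_i}$ converges to a solution. Take this solution as $z^*$. Since $v_t\to0$, dominated convergence gives $\nm{x}_{s_i}\to0$. Now \eqref{eq:fejer} shows that the whole sequence converges. \qed

\subsection{Proof of Parts 1 and 3 of Theorem~\ref{thm:main}}\label{app:bilinear}
Identify $(x,y)$ with $z=x+\mathrm iy$. For the game $\lambda xy$, the rescaled operator is $F(z)=-\mathrm ihz$, where now $h=\eta\lambda$. From \eqref{eq:drec},
\[
\sum_{t\ge1}v_tq^t=\frac{\mathrm ihq\,z_0}{1-q-\mathrm ih\sigma d},\qquad
\sum_{t\ge0}z_tq^t=\frac{1+\mathrm ih(q-\sigma d)/(1-q)}{1-q-\mathrm ih\sigma d}\,z_0.
\]
Fix $R_0>1$ such that $b$ and $d$ are analytic on $|q|\le R_0$. On this disc the last numerator is analytic and equals $1+O(h)$. For small $h$, Rouch\'e's theorem shows that the denominator has exactly one zero $q_h=e^{-\mathrm i\omega_h}$ there, with $\omega_h=O(h)$. It satisfies $\psi(\omega_h)=\mathrm ih$.

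We have $\psi(0)=0$ and $\psi'(0)=\mathrm i$, so there is a real $\omega_0=h+O(h^2)$ with $\im\psi(\omega_0)=h$. Then $\psi(\omega_h)-\psi(\omega_0)=-\re\psi(\omega_0)$, and hence $\omega_h-\omega_0=(\mathrm i+O(h))\re\psi(\omega_0)$. The residue theorem and Fact~\ref{fact} give
\begin{equation}\label{eq:bilinear}
z_t=\big[(1+O(h))\,q_h^{-t}+O(R_0^{-t})\big]z_0,\qquad\log|q_h|=\im\omega_h=ah^{2k}(1+O(h)).
\end{equation}
If $a<0$, the iterates diverge, which is part 1. If $a>0$, choose $\lambda$ with $\eta\lambda=T^{-1/(2k)}$. The assumption $T\ge(\eta L)^{-2k}$ gives $\lambda\le L$, and it makes $T$ large when $h_0$ is small. By \eqref{eq:bilinear}, $|z_T|\ge|z_0|/C$. In the original scale $\rt(z_T)=\lambda|z_T|$ and $H\le2|z_0|$, which proves part 3. \qed

\begin{remark}\label{rem:skew}
Part 2 is false for general maximally monotone $A$. Suppose $\theta=(\sigma d)'(1)\ne0$, as for $\mathrm{AB}_3$, where $\theta=\frac12$. Take $F(z)=-\mathrm ihz$ and $A(z)=\mathrm i(h-\delta)z$ with a small real $\delta\ne0$. For $z_0\ne0$, the generating function of $v$ has a pole at $q=1-\mathrm i\delta/(1+\mathrm ih\theta)+O(\delta^2)$. If $\delta\theta>0$, this pole lies inside the unit disc and the iterates are unbounded.
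\end{remark}

\section{Missing Proofs in Section~\ref{sec:acc}}\label{app:acc}
\paragraph{One Stage.} Suppose the rescaled operator is $\lambda$-strongly monotone, so $\lambda\le h$. Then $\lambda\nm{dv}_j^2\le C\E_j$. Since $d(1)=1$, we also have $P_j\le2\nm{dv}_j^2+C\nm{\Delta v}_j^2$. For small $h$, \eqref{eq:accel} gives $P_j\le C\E_j/\lambda+Ce^{-\epsilon j}\rho^2$. By \eqref{eq:total}, $\sum_{j\ge0}P_j\le C\rho^2/\lambda$. Averaging \eqref{eq:key} over $0\le s<T$ yields $P_T\le C\rho^2/(\lambda T)$.

Return to the original scale. Let $r^{(i)}$ be the tangent residual of the operator of stage $i$, which is $2L$-Lipschitz and $\lambda_i$-strongly monotone. Halve $h_0$ and take $C_0$ large. By the bound above and \eqref{eq:total}, stage $i$ divides $r^{(i)}$ by at least $8$, and during the stage $r^{(i)}$ never exceeds $C$ times its initial value.

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
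Let $R=\nm{z_0-z^*}$, and let $z^{(i)}$ solve the problem of stage $i$. Monotonicity gives $\ip{z_0-z^{(i)},z^{(i)}-z^*}\ge0$, so $\nm{z^{(i)}-z_0}\le R$. Strong monotonicity then gives $\lambda_i\nm{z-z_0}\le r^{(i)}(z)+\lambda_iR$. Consequently,
\[
r^{(i+1)}(z)\le\tfrac32r^{(i)}(z)+\lambda_{i+1}R,\qquad\rt(z)\le2r^{(i)}(z)+\lambda_iR.
\]
Let $s_i$ be the value of $r^{(i)}/\lambda_i$ at the start of stage $i$. Then $s_0=r_0/L$ and $s_{i+1}\le\frac38s_i+R$, so $s_i\le2R+r_0/L$. Every iterate of stage $i$ therefore has $\rt\le C\lambda_i(R+r_0/L)$. Its index satisfies $T\le C/(\eta\lambda_i)$, and the theorem follows.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:flow}}\label{app:flow}
We again rescale to step size $1$, which also rescales the time of the flow. Let $k=(p+1)/2\ge2$.

\subsection{The Method Passes the Test}
By \eqref{eq:AB}, the signed measure $\mathfrak m=\mathbf 1_{[0,1]}\,ds-\sum_ib_i\delta_{i+1}$ annihilates polynomials of degree less than $p$. Hence
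\[
\int s^p\,d\mathfrak m=\int_0^1\prod_{i=1}^p(s-i)\,ds=(-1)^pp!\,a_p\quad\text{with }a_p>0.
\]
Its Fourier transform is thus $\frac{1-q}{\mathrm i\omega}-\sigma=a_p(\mathrm i\omega)^p+O(\omega^{p+1})$. It follows that $\psi(\omega)=\mathrm i\omega+a_p(\mathrm i\omega)^{p+1}+O(|\omega|^{p+2})$. Since $4$ divides $p+1$, the method passes with index $k$, and Proposition~\ref{prop:key} applies.

\subsection{Regularity up to Finite Energy}
For a function of real time, let $\Delta\zeta(t)=\zeta(t)-\zeta(t-1)$. Write $\dot\zeta=-F(\zeta)-\gamma$, where $\gamma(t)\in A(\zeta(t))$ almost everywhere.

\begin{lemma}\label{lem:reg}
Let $N\ge p$ be an integer and put $\Omega_j=\rho^2(1+Nh^{2j-2})$. For $1\le j\le k$,
\[
\sum_{t\le N}\nm{\Delta^jz_t}^2+\int_j^N\nm{\Delta^j\zeta}^2\le C\Omega_j,\qquad
\sum_{t\le N}\nm{\Delta^jf_t}^2+\int_j^N\nm{\Delta^jF(\zeta)}^2\le C\Omega_{j+1}.
\]
\end{lemma}
\begin{proof}
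By \eqref{eq:total}, the iterates have $\nm{v_t}\le C\rho$ and total dissipation at most $C\rho^2$. The flow has $\nm{\dot\zeta}\le\rho$. For any lag $l\ge0$, integrating the derivative of $\frac12\nm{\zeta(t+l)-\zeta(t)}^2$ gives
\[
\int_0^\infty\ip{F(\zeta(t+l))-F(\zeta(t))+\gamma(t+l)-\gamma(t),\ \zeta(t+l)-\zeta(t)}\,dt\le\tfrac12l^2\rho^2.
\]
Define $D$ and $B$ for real times using $(\zeta,F(\zeta),\gamma)$. The integrand is then $D(t+l,t)+B(t+l,t)+B(t,t+l)$. So each of these terms integrates to at most $C\rho^2$ for $l\le k+1$. The proof of Lemma~\ref{lem:local} applies unchanged to points of the flow, and involves only such lags.

We now use induction. The first bound holds for $j=1$ by the speed bounds. The first bound for $j$ implies the second for $j$, by the first inequality of Lemma~\ref{lem:local}. To pass to $j+1$, use
\begin{align*}
\Delta^{j+1}z&=-\sigma\Delta^jf-\Delta^jc+\Delta^j(\xi\mathbf 1_{t\le0}),\\
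\Delta^{j+1}\zeta(t)&=-\int_0^1\big(\Delta^jF(\zeta)+\Delta^j\gamma\big)(t-s)\,ds\qquad(t\ge j+1).
\end{align*}
Take the inner product of each identity with its left side, and sum or integrate up to $N$. As in Lemma~\ref{lem:local}, the terms with $c$ and $\gamma$ are fixed combinations of values of $B$ at bounded lags. They contribute at most $C\rho^2$. Young's inequality bounds the other terms by half of the left side plus $C\Omega_{j+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}
Let $N=\lfloor h^{1-p}\rfloor$, which is at least $p$ for small $h$. Since $p-1=2k-2$, we have $\Omega_k\le2\rho^2$.

\paragraph{A Smooth Reconstruction.} Let $\beta_m$ be the $m$-fold convolution of $\mathbf 1_{[0,1)}$. It is nonnegative and supported in $[0,m]$, its integer translates sum to $1$, and $\beta_{m+1}'=\Delta\beta_m$. With $\pi_j=\beta_{p+1}(t-j)$ and $\pi'_j=\beta_p(t-j)$, define
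\[
\bar z(t)=\sum_j\pi_jz_j,\qquad\bar f(t)=\sum_j\pi_jf_j,\qquad\bar c(t)=\sum_j\pi'_jc_j.
\]
Then $\dot{\bar z}=\sum_j\pi'_jv_j$. For $t\ge p$, \eqref{eq:rec} gives
\[
\dot{\bar z}=-\bar f-\bar c+\sum_j(\beta_p*\mathfrak m)(t-j)f_j.
\]
Because $\mathfrak m$ annihilates polynomials of degree less than $p$, its $p$-fold primitive $\kappa$ is bounded and supported in $[0,p]$. Moreover $\beta_p*\mathfrak m=\beta_p*\kappa^{(p)}=\Delta^p\kappa$. As $p=k+(k-1)$, we obtain
\[
\dot{\bar z}=-\bar f-\bar c+\Delta^kX,\qquad X(t)=\sum_j\kappa(t-j)\,\Delta^{k-1}f_j.
\]
Let $e=\bar z-\zeta$ and $M=\max_{0\le t\le N}\nm{e(t)}$. The speed bounds give $\nm{e}\le C\rho$ on $[0,p]$, and $\nm{X}\le C\rho$ everywhere since $k\ge2$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:L2}
\int_0^N\nm{X}^2+\int_k^N\nm{\Delta^ke}^2\le C\rho^2.
\end{equation}

\paragraph{Error Estimate.} Lemma~\ref{lem:affine} gives $\ip{\bar f-F(\zeta),e}\ge-\frac12\sum_{i,j}\pi_i\pi_jD(i,j)$. Convexity of $g$ gives
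\[
\ip{c_j,z_i-\zeta}\ge g(z_i)-g(\zeta)-B(i,j),\qquad\ip{\gamma,z_i-\zeta}\le g(z_i)-g(\zeta),
\]
and so $\ip{\bar c-\gamma,e}\ge-\sum_{i,j}\pi_i\pi'_jB(i,j)$. Only indices in $[t-p-1,t]$ appear in these sums. By \eqref{eq:total}, their integrals over time are at most $C\rho^2$. Integrating $\frac{d}{dt}\frac12\nm{e}^2$ therefore gives, for $p\le t\le N$,
\[
\tfrac12\nm{e(t)}^2\le C\rho^2+\int_p^t\ip{\Delta^kX,e}.
\]
Apply the product rule $\Delta\ip{x,x'}(s)=\ip{\Delta x(s),x'(s)}+\ip{x(s-1),\Delta x'(s)}$ a total of $k$ times. Each application leaves two boundary integrals over unit intervals, each at most $C\rho M$. Thus
\[
\int_p^t\ip{\Delta^kX,e}\le C\rho M+\int_p^t\nm{X(s-k)}\,\nm{\Delta^ke(s)}\,ds\le C\rho M+C\rho^2,
\]
by \eqref{eq:L2} and the Cauchy--Schwarz inequality. Hence $M^2\le C\rho^2+C\rho M$, and $M\le C\rho$. At integer times $\nm{z_t-\bar z(t)}\le C\rho$, which proves the error bound.

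For the last statement, let $N$ now denote the number of steps and take $\eta=\tau/N$. The condition $N\le(\eta L)^{1-p}$ is equivalent to $N\ge(L\tau)^{1+1/(p-2)}$, and a large enough $C$ ensures $\eta L\le h_0$. Between grid points the flow moves by at most $\eta r_0$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
By scaling time and space, assume $\tau=r_0=1$, $L\ge2$, and $z_0=0$. Run the algorithm on $F_0(x)=x-1$. Let $\phi(x)$ be the distance from $x$ to the set consisting of its queries and the points $0$ and $1$. The operator $F_1=F_0-\phi$ is monotone and $2$-Lipschitz, and it agrees with $F_0$ on this set. So the algorithm returns the same answer on both operators.

The flow of $F_0$ is $\zeta_0(t)=1-e^{-t}$. Let $\zeta_1$ be the flow of $F_1$ and put $u=\zeta_1-\zeta_0$. Then $\dot u=-u+\phi(\zeta_1)$, so $u\ge0$ and $\dot u\ge-2u+\phi(\zeta_0)$. The queries cut $[0,\frac12]$ into at most $N+1$ intervals, and the integral of $\phi$ over one of length $l$ is at least $l^2/4$. Since $\dot\zeta_0\le1$ and $\zeta_0(1)>\frac12$,
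\[
u(1)\ge e^{-2}\int_0^1\phi(\zeta_0(t))\,dt\ge e^{-2}\int_0^{1/2}\phi(x)\,dx\ge\frac1{16e^2(N+1)}.
\]
On one of the two instances the error is at least $u(1)/2\ge1/(240(N+1))$. \qed

\end{document}
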